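# On the fixed-parameter tractability of closing the CDLP gap in network revenue management with substitutable choice

Claude

*Autonomous unpublished manuscript*

**Abstract**

The state space of the choice network revenue management dynamic program is the product of the resource capacities. The choice deterministic linear program (CDLP) and the piecewise-linear approximation avoid this product, but both can overestimate the optimal revenue by order $\sqrt\tau$ over $\tau$ periods. We show that the dynamic program itself can be approximated much more closely without incurring the product. We allow any substitutable choice model with an assortment oracle, with choice probabilities and fares in $[0,1]$ that vary arbitrarily over time. Let $\Gamma$ be the gap between the CDLP and the dynamic program. Under a variability condition, met when every resource has steady and strictly profitable local demand, we compute the optimal revenue and a policy to within $\varepsilon(1+\Gamma)$. No nondegeneracy of the CDLP is needed. Without the condition we obtain error $\varepsilon\sqrt\tau$. The running time is a polynomial of fixed degree in the horizon and the number of products, times a function of the number $m$ of resources, $\varepsilon$ and the constant in the condition. Conversely, with time-varying fares and demand, error $\tau^{1/2-\delta}$ requires time $\tau^{\Omega(\delta m)}$ under the Exponential Time Hypothesis. Unconditionally, it requires size $\tau^{\Omega(\delta m)}$ of any linear or semidefinite relaxation whose constraints do not depend on the fares. Both lower bounds hold for consideration sets of size three.

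## 1 Introduction and literature review

In choice network revenue management (RM), a firm holds fixed stocks of $m$ resources and decides in each of $\tau$ periods which products to offer. A customer chooses among them, and a sale uses up the resources of the chosen product. The optimal revenue $V^{DP}$ solves a dynamic program with $\prod_i(r_i+1)$ states, where $r_i$ is the capacity of resource $i$. With capacities proportional to the horizon, this is of order $\tau^m$.

The standard remedy is a relaxation. Gallego, Iyengar, Phillips, and Dubey [8] and Liu and van Ryzin [20] use the choice deterministic linear program ($CDLP$). Zhang and Adelman [27] tighten it with affine value functions, and Meissner and Strauss [21] with separable piecewise-linear ones. Our starting point is Kunnumkal and Talluri [16]. They reformulate the piecewise-linear approximation so that its size depends on the sum of the capacities, at the price of a factor exponential in the number of products.

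Their result makes the relaxation computable, but does not make it accurate. Write $\Gamma=V^{CDLP}-V^{DP}$. In Example 1 below, $\Gamma$ has order $\sqrt\tau$ and the piecewise-linear bound removes only $O(1)$ of it. We therefore ask how much of $\Gamma$ any method can remove without paying for the product of the capacities.

Our main result, Proposition 1, applies to every substitutable choice model with an assortment oracle. With fares scaled to $[0,1]$, it gives an estimate of $V^{DP}$ and a policy, each with error at most
$$\varepsilon\,(1+\Gamma+\sqrt D).$$
Here $D\le\tau$ measures a shortage of periods with variable demand, relative to a threshold $p$. It is zero when every resource has steady and strictly profitable local demand. The policy's loss against $CDLP$ is then at most $(1+\varepsilon)\Gamma+\varepsilon$. So it nearly attains the best possible loss on each instance, whatever the order of that loss. The running time is $F(m,p,\varepsilon)$ times a polynomial whose degree does not depend on $m$.

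Proposition 2 shows that $\varepsilon$ cannot be replaced by $\tau^{-\delta}$. With time-varying fares and demand, error $\tau^{1/2-\delta}$ forces an exponent proportional to $m$. For algorithms this assumes the Exponential Time Hypothesis (ETH). For linear and semidefinite relaxations with fare-independent constraints it is unconditional.

The closest earlier work concerns regret. Jasin and Kumar [15] obtain bounded loss under choice when the linear program is nondegenerate. Bumpensanti and Wang [4] and Vera and Banerjee [25] obtain bounded regret without nondegeneracy for independent demands. Li, Wang, and Zhang [18] come within a constant of $V^{DP}$ for any fixed stationary multinomial logit (MNL) model. On that class their guarantee is stronger than ours when $\Gamma$ is large. They also observe that tied $CDLP$ solutions can earn different revenues because their variances differ, and our lower bound exploits this effect.

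Among general methods, Zhang and Gurvich [26] use moment matching to reduce a state space to roughly its square root. Halman and Nannicini [12] give approximation schemes for scalar states, and Fu, Li, and Xu [7] obtain schemes by letting policies adapt only between blocks of decisions. We know of no earlier method with error $\varepsilon\sqrt\tau$, uniformly over time-varying choice models, whose running time has an exponent independent of $m$. Our constants are very large, so the contribution concerns complexity rather than computation in practice.

In §2 we describe the model and express $\Gamma$ as the value of a control problem. In §3 we approximate that problem by one with few stages, and in §4 we solve it on a small set of states. §5 contains the lower bounds.

## 2 Model and notation

There are $m$ resources, $n$ products and $\tau\ge2$ periods. The initial capacity vector is $r$, and we may assume $r_i\le\tau$. Product $j$ consumes the vector $a_j\in\{0,1\}^m$ and earns $f_{j,t}\in[0,1]$ in period $t$. Let $\bar n\le\min\{n,2^m\}$ be the number of distinct vectors $a_j$. We write $e^i$ for the $i$th unit vector and $|x|$ for the maximum norm.

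### 2.1 Demand model

If the set $S$ is offered in period $t$, product $j\in S$ sells with probability $P_{j,t}(S)$, independently of the past. At most one product sells. We assume throughout that choice is *substitutable*:
$$P_{j,t}(S)\ge P_{j,t}(S')\qquad\text{for } j\in S\subset S'. \tag{1}$$
Every random utility model satisfies (1). Let $R_t(S)=\sum_jf_{j,t}P_{j,t}(S)$ and $\rho_t(S)=\sum_ja_jP_{j,t}(S)$.

An *assortment oracle* evaluates the probabilities and finds a set $S$ maximizing any given linear function of them. This is the routine needed to solve $CDLP$ by column generation. It takes polynomial time for MNL (Talluri and van Ryzin [24]), for Markov chain choice (Blanchet, Gallego, and Goyal [3]), and for segments with disjoint consideration sets of bounded size. We count an oracle call as one step and suppress polynomial dependence on the bit length of the data.

### 2.2 Choice dynamic program and the deterministic linear program

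We have $V^{DP}=V_1(r)$, where $V_{\tau+1}=0$ and
$$V_t(x)=V_{t+1}(x)+\max_{S\subset\{j:\,a_j\le x\}}\sum_jP_{j,t}(S)\,[f_{j,t}+V_{t+1}(x-a_j)-V_{t+1}(x)].$$
In dual form, $CDLP$ is
$$V^{CDLP}=\min_{\pi\ge0}\Big\{\pi\cdot r+\sum_t\beta_t\Big\},\qquad \beta_t=\max_S\,[R_t(S)-\pi\cdot\rho_t(S)].$$
By (1), products with a nonpositive margin can be dropped from the maximizing set. Lowering $\pi_i>1$ to 1 therefore leaves $\beta_t$ unchanged. Fix any optimal $\pi\in[0,1]^m$ and define the reduced costs
$$c_t(S)=\beta_t-R_t(S)+\pi\cdot\rho_t(S)\in[0,m+1].$$

Fix $p\in(0,1]$. An offer set is *lively for resource $i$* in period $t$ if the consumption in that period takes two values that differ by $e^i$, each with probability at least $p$. A period is lively for $i$ if every set with $c_t(S)<p$ is. Let $D$ be the least nonnegative integer such that
$$\text{for all } i \text{ and } s\le\tau,\text{ at least } ps-D \text{ of the last } s \text{ periods are lively for } i. \tag{2}$$

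Always $D\le\tau$. Suppose that each resource has a local product with its own stream of customers, a request probability bounded below, and a fare exceeding $\pi_i$ by a fixed margin. If the no-purchase probability is also bounded below, then $D=0$ for a constant $p$. The condition permits degenerate and multiple $CDLP$ solutions.

### 2.3 Piecewise-linear approximation

The bound $V^{PL}$ minimizes $\sum_iv_{i,1}(r_i)$ over separable functions $\sum_iv_{i,t}(x_i)$ that satisfy the Bellman equation with "$\ge$". It can leave almost the whole gap in place, even when $D=0$.

**Example 1.** Take two resources of capacity $3\tau/8$. Products 1 and 2 use one resource each, and product 3 uses both. Demands are independent, each request probability is $1/4$, and all fares are 1. Then $V^{CDLP}=5\tau/8$, and $D=0$ for $\pi=(1/2,1/2)$ and $p=1/8$.

If $N_1,N_2$ count the requests for products 1 and 2, revenue is at most $3\tau/8+\min\{N_1,N_2\}$. Hence $\Gamma\ge\frac12E|N_1-N_2|=\Omega(\sqrt\tau)$.

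Now keep only the Bellman inequalities for states $(x,x)$ and sets $\emptyset,\{3\},\{1,2\},\{1,2,3\}$. They force $v_{1,t}+v_{2,t}$ to dominate the value function of one resource with fares 2 and 1, each requested with probability $1/4$. That value is within $O(1)$ of its hindsight optimum (Arlotto and Gurvich [1]), which is $5\tau/8-o(1)$ by a Chernoff bound. So $V^{CDLP}-V^{PL}=O(1)$.

### 2.4 The gap as a control problem

In the *cost problem* any set may be offered and capacities may become negative. We pay $c_t(S)$ in each period and, at the final state $x$,
$$g(x)=\sum_i\max\{\pi_ix_i,\,-(1-\pi_i)x_i\}.$$
The function $g$ is nonnegative, convex, positively homogeneous, and 1-Lipschitz in each coordinate.

**Lemma 1.** *The optimal expected cost from $r$ is $\Gamma$. A policy with expected cost $\Gamma'$ can be converted, with polynomial overhead, into a feasible policy with revenue at least $V^{CDLP}-\Gamma'$. Also, $\Gamma\le m\sqrt\tau$.*

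Proof. Appendix. □

Fix $\varepsilon\in(0,1]$ and let
$$W=\big\lceil C_0\,m\bar n\ln^2\tau/(p\varepsilon)\big\rceil .$$
The letter $C$ denotes absolute constants that may change from line to line. An absolute integer $C_1$, used in §3, is chosen large relative to these. The constant $C_0$ is then chosen large relative to $C_1$.

We change the terminal cost to $1+\sqrt D+\min\{g,\tau W^6\}$ and let $J_t(x)$, $x\in\mathbb Z^m$, be the optimal cost to go. The truncation has no effect on paths from $r$, so
$$J_1(r)=1+\Gamma+\sqrt D .$$
Our task is to approximate $J_1(r)$ within a factor $1+\varepsilon$.

Every total cost now lies in $[1,B]$, where $B=1+\sqrt D+(m+1)\tau+\tau W^6$. We call an event *negligible* if its probability is at most $(\tau W)^{O(1)}e^{-\Omega(W)}$. Its relative effect on an expected cost is smaller than $1/\tau$ and than the fixed negative powers of $W$ used as tolerances below.

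Condition (2) is used only in the next lemma.

**Lemma 2.** *There is an absolute constant $C$ with the following property. If $\sigma\in(0,1]$, $s=\tau-t+1$, and integer states satisfy $|x-x'|\le(\sigma/W)^C\sqrt s$, then $J_t(x')\le(1+\sigma)J_t(x)$.*

Proof. Appendix. □

## 3 A Gaussian approximation with few stages

### 3.1 Stages and plans

Set
$$\theta=W^{-C_1},\qquad \eta=\theta^{C_1},\qquad \omega=\eta^{C_1},\qquad s_0=\omega^{-C_1},\qquad w_0=s_0^{-C_1}.$$
If $\tau<2s_0$, the dynamic program has $W^{O(m)}$ states and we solve it directly. So assume $\tau\ge2s_0$.

We set aside the last $s_0$ periods and divide the rest into *epochs*, which end with $s=s_0,2s_0,4s_0,\dots$ periods left. Each epoch has length $s$, except the earliest, whose length lies in $[s,3s)$. We divide an epoch into $1/\theta$ *stages* with lengths in $[\ell,3\ell]$, where $\ell=\theta s$. Number the stages $k=1,\dots,K$ in time order, so that $K\le W/\theta$. Write $\ell_k$ for the value of $\ell$ in stage $k$, and put $\ell_{K+1}=\ell_K$.

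An *action* in period $t$ is the vector of sales probabilities of a randomized offer set. A *plan* $h$ for stage $k$ assigns to each of its periods a finite convex combination of actions. Let $c(h)$ and $d(h)$ be the weighted sums of the actions' costs and mean state increments. Let $\Sigma(h)$ be the weighted sum of their covariance matrices, plus $\theta\ell_kI$. These quantities are affine in $h$, and
$$\theta\ell_kI\preceq\Sigma(h)\preceq4m\ell_kI. \tag{3}$$
By passing to a basic solution, we can preserve all three while using a single action in all but $m^2+m+1$ periods.

The *Gaussian problem* has states in $\mathbb R^m$. Its value functions are
$$U_k(x)=\min_hQ_k(x,h),\qquad Q_k(x,h)=c(h)+E\,U_{k+1}\big(x+d(h)+\Sigma(h)^{1/2}Z\big),$$
where $Z$ is a standard normal vector and $U_{K+1}(x)=J_{\tau-s_0+1}(\lfloor x\rfloor)$. We also need the convex deterministic costs
$$G_k(y)=\min_h\{c(h)+G_{k+1}(y+d(h))\},\qquad G_{K+1}(y)=(g(y)-2ms_0)^+ .$$

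Since the offer set affects the variance, $U_k$ need not be convex. The following inequality serves in place of convexity.

**Lemma 3.** *For $k\le K+1$, $x,y\in\mathbb R^m$, $w\in[0,w_0]$ and $|e|\le4\omega\sqrt{\ell_k}$,*
$$U_k\big((1-w)x+wy+e\big)\le(1+\eta)U_k(x)+2wG_k(y).$$

Proof. Appendix. □

### 3.2 Relation to the cost problem

Any rule that selects a plan from a stage and a state defines a *tracking policy* for the cost problem. The policy keeps an auxiliary state $\tilde x$, which it resets to the true state at the start of each epoch. In stage $k$ it selects the plan for $\tilde x$, makes the plan basic, and uses in each period the average action prescribed for that period. It then adds to $\tilde x$ the true increment and an independent $N(0,\theta\ell_kI)$ vector. It acts optimally in the last $s_0$ periods.

**Lemma 4.** *(i) $U_1(r)$ and $J_1(r)$ are within a factor $1+\varepsilon/2$ of each other.*

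*(ii) If the rule satisfies $Q_k(x,h)\le(1+6K\eta)U_k(x)$ whenever $|x|\le\tau W$, then its tracking policy costs at most $(1+\varepsilon)J_1(r)$.*

Proof. We generate both processes from the same Brownian motions, combining Skorokhod embedding with the pivotal sampling of Deville and Tillé [5].

*The embedding.* A state increment has at most $\bar n+1$ possible values. For each unordered pair $\alpha=\{z,z'\}$ of values, fix an orientation $z_\alpha=z-z'$, an independent Brownian motion $T_\alpha$, and a pointer $u_\alpha=0$.

To sample from a law $\mu$, pick two values with positive mass. Advance their pointer, transferring mass between them according to the increments of $T_\alpha$, until one mass vanishes. Repeat until one value remains. Each mass is a bounded martingale, so the survivor has law $\mu$. The product of the masses of $z$ and $z'$, plus $u_\alpha$, is also a martingale. Hence $u_\alpha$ advances by $\mu(z)\mu(z')$ in expectation. Moreover,
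$$\operatorname{Cov}(\mu)=\sum_\alpha\mu(z)\mu(z')\,z_\alpha z_\alpha^\top. \tag{4}$$

By the strong Markov property, we can continue with adaptively chosen laws $\mu_t$. The sum of the centered increments is then exactly $\sum_\alpha z_\alpha T_\alpha(u_\alpha)$. Put $\bar u_\alpha=\sum_t\mu_t(z)\mu_t(z')$. Each advance is an exit time from an interval of length at most one, and so has an exponential tail. Martingale and Gaussian tail bounds give, outside a negligible event and throughout a run of $N$ periods,
$$|u_\alpha-\bar u_\alpha|\le W^C\sqrt N,\qquad |T_\alpha(u)-T_\alpha(u')|\le W^C\sqrt{1+|u-u'|}\quad(u,u'\le\tau W^C). \tag{5}$$

Count the epochs backwards. Let $\lambda_e$ be the supremum over $x$ of the ratio between $U_k(x)$ and $J_t(\lfloor x\rfloor)$, in either direction, at the start of epoch $e$. Thus $\lambda_0=1$. Fix an epoch that starts at $(k,t)$ and ends at $(k',t')$ with $s$ periods left.

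*From the cost problem to the Gaussian problem.* Run the optimal policy of the cost problem from $\lfloor x\rfloor$ through the embedding, and call this the virtual process. A Gaussian controller must choose a whole stage in advance. We let it know each $T_\alpha$ up to $4\ell+\bar u_\alpha$ at the start of a stage. Initially this requires only private randomization.

The controller simulates the virtual process through the stage and adopts the resulting offer sets as its plan $h$. By (5), a pointer advances at most to $\bar u_\alpha+3\ell+W^C\sqrt s\le\bar u_\alpha+4\ell$, so the known portions suffice. On the negligible event that they do not, the controller continues arbitrarily.

As the noise of the stage we take
$$\sum_\alpha z_\alpha\big[T_\alpha(4\ell+\bar u_\alpha^{\rm new})-T_\alpha(4\ell+\bar u_\alpha^{\rm old})\big]$$
plus an independent $N(0,\theta\ell I)$ vector. These portions of the Brownian motions are independent of what the controller knows. By (4), the noise therefore has conditional law $N(0,\Sigma(h))$. We reveal the portions after the stage.

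The noises telescope. At the end of the epoch the two states differ by
$$\sum_\alpha z_\alpha[T_\alpha(4\ell+\bar u_\alpha)-T_\alpha(4\ell)-T_\alpha(u_\alpha)],$$
plus $x-\lfloor x\rfloor$ and an $N(0,\ell I)$ vector. Outside a negligible event this is at most $W^C\sqrt{\theta s}$, and the running costs coincide. Lemma 2 with $\sigma=1/W$ gives
$$U_k(x)\le(1+C/W)\,\lambda_{e-1}\,J_t(\lfloor x\rfloor). \tag{6}$$

*From the Gaussian problem to the cost problem.* Run the tracking policy from true state $\lfloor x\rfloor$ with $\tilde x=x$, using fresh Brownian motions in each stage. Let $\bar u_\alpha(h)$ be the weighted sum of $\mu(z)\mu(z')$ over the actions of the plan. The plan is basic, so $|\bar u_\alpha(h)-\bar u_\alpha|\le m^2+m+1$.

By (5), the true noise is within $W^C\ell^{1/4}\le\omega\sqrt\ell$ of $\sum_\alpha z_\alpha T_\alpha(\bar u_\alpha(h))$. The latter, plus the added normal vector, has law $N(0,\Sigma(h))$. Lemma 3 with $w=0$ shows that the stage cost plus the expected next value of $U$ is at most $(1+2\eta)Q(\tilde x,h)$.

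We multiply over the stages and use $K^2\eta\le1/W$. At the end of the epoch, $\tilde x$ is within $W^C\sqrt{\theta s}$ of the true state $X$, outside a negligible event. Lemma 2 gives
$$E[\text{cost in the epoch}+J_{t'}(X)]\le(1+C/W)\,\lambda_{e-1}\,U_k(x). \tag{7}$$
This holds for every $x$ under the exactly minimizing rule. Under the rule in (ii) it holds for $|x|\le\tau$, since $|\tilde x|>\tau W$ is then negligible.

The left side of (7) is at least $J_t(\lfloor x\rfloor)$. Together with (6), this gives $\lambda_e\le(1+C/W)^e$. There are at most $\log_2\tau$ epochs, which proves (i). For (ii), inequalities (6) and (7) show that each epoch loses a factor $1+C\ln\tau/W$ relative to $J$. The total factor is $1+C\ln^2\tau/W\le1+\varepsilon$. □

## 4 Closing the gap

We can now give the main result.

**Proposition 1.** *Consider a substitutable choice model with an assortment oracle and fares in $[0,1]$. Let $\pi\in[0,1]^m$ be an optimal dual solution of $CDLP$, let $p,\varepsilon\in(0,1]$, and let $D$ be defined by (2). Given $\pi$, $p$ and $\varepsilon$, we can compute a number $\hat V$ and run a feasible randomized policy, with expected revenue $V^{\rm pol}$, such that*
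$$|\hat V-V^{DP}|\le\varepsilon(1+\Gamma+\sqrt D),\qquad V^{DP}-V^{\rm pol}\le\varepsilon(1+\Gamma+\sqrt D).$$
*The running time is*
$$(n\tau)^{O(1)}\Big(\frac{2m\bar n\ln(2\tau)}{p\varepsilon}\Big)^{O(m^2)}\;\le\;F(m,p,\varepsilon)\,(n\tau)^{O(1)},$$
*with absolute constants in the exponents.*

The last inequality uses $\bar n\le2^m$ and $(\ln y)^N\le N!\,y$ for $y\ge1$. Taking $p=1$ and dividing $\varepsilon$ by $m+2$ gives error $\varepsilon\sqrt\tau$ on every substitutable instance, by Lemma 1.

The algorithm does not need to know $D$. Given any $\bar D\ge D$, the number
$$V^{CDLP}-\frac{V^{CDLP}-\hat V-\varepsilon(1+\sqrt{\bar D})}{1+\varepsilon}$$
is a valid upper bound on $V^{DP}$, with error at most $2\varepsilon(1+\Gamma+\sqrt{\bar D})$.

### 4.1 An informal explanation

A grid around one deterministic trajectory is not enough. There may be many nearly optimal trajectories, far apart and with different variances, and the optimal policy chooses among them adaptively.

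The states that are cheap to reach and cheap to leave form a convex set. After an affine change of coordinates, this set has a small grid whatever its size. Lemma 3 permits rounding to that grid, provided the state is well inside the set. We keep it inside by devoting a small fraction of each plan to trajectories that lead to the centers of future sets.

Rare events create a second difficulty. An event of small probability and large cost can account for most of $\Gamma$, and on that event many more states are worth visiting. We therefore use a separate convex set for each possible history of the cost level. Widely spaced levels keep the number of histories polynomial.

### 4.2 A recursion on few states

Fix a starting state $x$ with $|x|\le\tau W$. We take the starting stage to be 1; the argument for a later stage is identical. Put
$$b=32m^2K,\qquad A=b^m,\qquad v=w_0/A,\qquad \nu=1+\lceil\log_A(2\tau W^6)\rceil .$$
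Note that $A^{\nu-1}\ge B$. A *schedule* is a nondecreasing sequence $\Lambda_1,\dots,\Lambda_K$ with entries in $\{1,A,\dots,A^{\nu-1}\}$. Consider paths
$$y_0=x,\qquad y_i=y_{i-1}+e_{i-1}+d(h_i)\quad(i\le k),$$
with $e_0=0$ and $|e_i|\le W^3\sqrt{\ell_i}$. Such a path is *admissible* for the schedule if
$$c(h_1)+\dots+c(h_i)+G_{i+1}(y_i)\le\Lambda_i\qquad\text{for all } i\le k. \tag{8}$$
The endpoints $y_k$ of admissible paths form a polytope $\mathcal C_k$, which depends on the schedule only through $\Lambda_1,\dots,\Lambda_k$. We set $\mathcal C_0=\{x\}$. A plan attaining $G_{k+1}(y)$ takes any $y\in\mathcal C_k$ into $\mathcal C_{k+1}$.

*Centers and grids.* For each nonempty $\mathcal C_k$ we compute a 2-approximate barycentric spanner in its affine hull (Awerbuch and Kleinberg [2]). This takes polynomially many linear optimizations. It yields affinely independent points $y^0,\dots,y^d\in\mathcal C_k$ such that every point of $\mathcal C_k$ equals $y^0+\sum_i\lambda_i(y^i-y^0)$ with all $|\lambda_i|\le2$.

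The centroid $z_k$ of these points stays in their simplex if each coefficient changes by at most $1/(2m^2)$. Therefore
$$z_k+\tfrac1{8m^2}(\mathcal C_k-\mathcal C_k)\subset\mathcal C_k. \tag{9}$$
Let $\gamma=v^2b^{-\nu}/(16m^2)$. Restricting the coefficients to multiples of $\gamma/m$ gives a grid that approximates every point of $\mathcal C_k$ with error in $\gamma(\mathcal C_k-\mathcal C_k)$. Let $\mathcal N_k$ be the union of these grids over all schedules.

We have $b^\nu\le b^2(2\tau W^6)^{1/m}$, and there are at most $(K+1)^\nu\le b^\nu$ schedules. Consequently
$$|\mathcal N_k|\le b^\nu(4m/\gamma+1)^m\le\tau^2W^{O(m^2)}. \tag{10}$$

*Covariances and noise.* Cover $[0,1]^m$ by closed cubes of side $\omega^4$. Label each action with a cube containing its mean consumption $\rho$. Its covariance is $\sum_jP_ja_ja_j^\top-\rho\rho^\top$. Replacing $\rho$ by the center of the cube turns $\Sigma(h)$ into a matrix $\tilde\Sigma(h)$, with entrywise error at most $\omega^3\ell_k$.

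By (3), there is a grid of $W^{O(m^2)}$ positive definite matrices $L$ such that every $\Sigma(h)$ is entrywise within $\omega^3\ell_k$ of some $L^2$. We say that $h$ *fits* $L$ if $\tilde\Sigma(h)$ is entrywise within $3\omega^3\ell_k$ of $L^2$.

Let $\hat Z$ be $Z$ with its coordinates rounded to multiples of $\omega^2$ and clipped to $[-W,W]$. For positive semidefinite matrices, $\|\Sigma^{1/2}-L\|\le\|\Sigma-L^2\|^{1/2}$. Hence, if $h$ fits $L$ and $|Z|\le W$,
$$|\Sigma(h)^{1/2}Z-L\hat Z|\le\tfrac18\omega\sqrt{\ell_k},\qquad |\Sigma(h)^{1/2}Z|,\ |L\hat Z|\le W^3\sqrt{\ell_k}. \tag{11}$$

*The recursion.* Let $\hat U_{K+1}=U_{K+1}$. For $k\le K$, let $\hat U_k(x')$ be the smaller of $B$ and
$$\begin{aligned}\min\quad& c(h)+2vG_{k+1}(y)+E\,\hat U_{k+1}(\hat x+L\hat Z)\\ \text{s.t.}\quad& x'+d(h)=(1-v)\hat x+vy+e,\\ &\hat x\in\mathcal N_k,\quad y\in\mathbb R^m,\quad |e|\le\omega\sqrt{\ell_k},\quad h\text{ fits }L.\end{aligned} \tag{12}$$
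The *selected plan* is the minimizing $h$, or any plan if $\hat U_k(x')=B$.

**Lemma 5.** *The value $\hat U_1(x)$ and the selected plan $h$ can be computed in time $(n\tau)^{O(1)}W^{O(m^2)}$. They satisfy*
$$Q_1(x,h)\le(1+2\eta)^K\,\hat U_1(x)\qquad\text{and}\qquad\hat U_1(x)\le(1+3\eta)\,U_1(x).$$

Proof. *Running time.* Apart from $x$, we need only the states $\hat x+L\hat Z$. By (10) there are $\tau^2W^{O(m^2)}$ of them. Each terminal value comes from a dynamic program with $s_0$ periods and at most $(s_0+1)^m$ states.

For fixed $\hat x$ and $L$, problem (12) is a linear program. The triples $(c,d,\tilde\Sigma)$ of a stage form a sum, over its periods, of convex hulls of $W^{O(m)}$ polytopes. Each of these is an affine image of the set of actions with $\rho$ in one cube. The oracle optimizes over the set of all actions. The equivalence of optimization and separation (Grötschel, Lovász, and Schrijver [11]) therefore solves these programs, and those over $\mathcal C_k$, within the stated time. It also decomposes their solutions into offer sets. Square roots, probabilities and values are computed to polynomially many bits, with errors absorbed by the slack in our tolerances.

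*First inequality.* Take any feasible solution of (12), and suppose $|Z|\le W$. By (11), the point $x'+d(h)+\Sigma(h)^{1/2}Z$ is within $2\omega\sqrt{\ell_k}\le4\omega\sqrt{\ell_{k+1}}$ of $(1-v)(\hat x+L\hat Z)+vy$. Lemma 3 gives
$$Q_k(x',h)\le c(h)+2vG_{k+1}(y)+(1+2\eta)\,E\,U_{k+1}(\hat x+L\hat Z).$$
Since $U_k\le Q_k\le B$, the claim follows by backward induction.

*Second inequality.* We construct a nonanticipating strategy for (12). Alongside it we run the optimal Gaussian policy from $x$, driven by the same vectors $Z_k$. Let $X_k$, $h_k^*$ and $\xi_k$ be its states, plans and noises, and put $Y_k=X_k+d(h_k^*)$ and $Y_0=x$. If some $|Z_k|>W$, our strategy stops and pays at most $B$. This event is negligible.

Let $M_k$ be the cost of the Gaussian policy before stage $k$, plus $U_k(X_k)$. Then $M_k\in[1,B]$ and $EM_k=U_1(x)$. Let $\Lambda_k$ be the least power of $A$ that is at least $\max_{i\le k}M_i$. It is known at the start of stage $k$, and
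$$E\Lambda_K\le AK\,U_1(x). \tag{13}$$
From now on $\mathcal C_k$ refers to this schedule.

We first check that $Y_k\in\mathcal C_k$ until the strategy stops. Conditionally on the past, average the future costs and drifts of the Gaussian policy. This gives deterministic plans that lead from $Y_k$ to the mean final state. Also,
$$U_{K+1}\ge1+G_{K+1}-(g-\tau W^6)^+.$$
The last term has conditional expectation at most 1, by (3) and $|Y_k|\le2\tau W^3$. Jensen's inequality now gives $G_{k+1}(Y_k)\le E[U_{k+1}(X_{k+1})\mid\text{past}]$. So the left side of (8) along the path $Y$ is at most $M_i$, as required.

Our strategy maintains a representation of its grid point,
$$\hat x_k=(1-v)Y_k+\sum_jw_jy_k^j,\qquad y_k^j\in\mathcal C_k,\qquad\sum_jw_j=v. \tag{14}$$
We call the weighted points *particles*. One particle, the *seed*, sits at $z_k$. Some others, the *pilots*, follow prescribed admissible paths. Initially $\hat x_0=x$, and there are two particles of weight $v/2$ at $x$, one of them the seed. Stage $k$ has three steps.

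*Step 1: renew the pilots if $k=1$ or $\Lambda_k>\Lambda_{k-1}$.* Existing pilots become ordinary particles. Extend the schedule with the constant value $\Lambda_k$. For each $i\ge k$, choose an admissible path ending at $z_i$. These polytopes are nonempty because $Y_k\in\mathcal C_k$.

Suppose the seed has weight $w/2$. Split off a pilot of weight $w/b$ for each chosen path, and place it at that path's point in $\mathcal C_{k-1}$. At least $w/4$ of the seed remains. Move this remainder so as to preserve the weighted sum. Its displacement lies in $(4K/b)(\mathcal C_{k-1}-\mathcal C_{k-1})$, so it stays in $\mathcal C_{k-1}$ by (9).

There are at most $\nu$ renewals, and each divides the pilot weight by $b$. Every pilot therefore has weight at least $vb^{-\nu}$.

*Step 2: move the particles.* Each pilot takes the next step of its path, with jump $e^j$ and plan $h^j$. Every other particle takes $e^j=0$ and a plan attaining $G_k$. All particles end in $\mathcal C_k$, and all their plans cost at most $\Lambda_k$. Set
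$$h=(1-v)h_k^*+\sum_jw_jh^j,\qquad \bar y=(1-v)Y_k+\sum_jw_jy^j_k\in\mathcal C_k .$$
Choose $L_k$ with $L_k^2$ entrywise within $\omega^3\ell_k$ of $\Sigma(h_k^*)$. Both $h_k^*$ and $h$ fit $L_k$, because $8v\le\omega^3$.

For $k>1$ the current state is $x'=\hat x_{k-1}+L_{k-1}\hat Z_{k-1}$. By (14),
$$e:=x'+d(h)-\bar y=L_{k-1}\hat Z_{k-1}-(1-v)\xi_{k-1}-\sum_jw_je^j .$$
By (11), $|e|\le(\omega/8+2vW^3)\sqrt{\ell_{k-1}}\le\omega\sqrt{\ell_k}$. For $k=1$ we have $e=0$.

*Step 3: round.* One pilot, of weight $w\ge vb^{-\nu}$, has just reached $z_k$. Choose $\hat x_k\in\mathcal N_k$ with $\Delta=\hat x_k-\bar y\in\gamma(\mathcal C_k-\mathcal C_k)$. Then
$$\bar y=(1-v)\hat x_k+vy,\qquad\text{where } y=\bar y-(1/v-1)\Delta .$$
The point $y$ arises from $\bar y$ by displacing that pilot by $-(1/v-1)\Delta/w$. By (9) and the choice of $\gamma$, the displaced pilot is in $\mathcal C_k$. Hence $y\in\mathcal C_k$ and $G_{k+1}(y)\le\Lambda_k$. We have a feasible solution of (12) with immediate cost at most $c(h_k^*)+3v\Lambda_k$.

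To restore (14), split the pilot at $z_k$ in half. Move one half by $2\Delta/w$, which again keeps it in $\mathcal C_k$. The other half becomes the seed.

After stage $K$, the state is within $\omega\sqrt{\ell_K}$ of $(1-v)X_{K+1}+vy$ for some $y\in\mathcal C_K$. By Lemma 3, the terminal cost is at most $(1+\eta)U_{K+1}(X_{K+1})+2v\Lambda_K$. So the total cost is at most $1+\eta$ times that of the Gaussian policy, plus $5vK\Lambda_K$. By (13), the last term has expectation at most $5w_0K^2U_1(x)\le\eta U_1(x)$. Adding the negligible event completes the proof. □

### 4.3 Proof of Proposition 1

Set $\hat V=V^{CDLP}-(\hat U_1(r)-1-\sqrt D)$. Lemmas 4(i) and 5 give $|\hat U_1(r)-J_1(r)|\le\varepsilon J_1(r)$, which is the bound on $\hat V$.

For the policy, apply Lemma 5 afresh at every stage, starting from the auxiliary state. The selected plan satisfies $Q_k\le(1+6K\eta)U_k$. By Lemma 4(ii), the tracking policy costs at most $(1+\varepsilon)J_1(r)$. We subtract the constant $1+\sqrt D$ and apply Lemma 1.

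This constant shifts $B$ and every $\hat U_k$ equally, so the computation can omit it. We use Lemma 5 at most $K$ times, which gives the running time. □

## 5 Limits on the accuracy

A *relaxation of size $R$* is a set $\mathcal Y\subset\mathbb R^{n\tau}$ with three properties:

- It contains the vector of expected sales, by product and period, of every feasible policy.
- It is a linear image of the solutions of an $R\times R$ linear matrix inequality and any number of linear equations.
- It does not depend on the fares.

Its bound is $\max_{y\in\mathcal Y}f\cdot y$. A linear program with $R$ inequalities is a special case. Examples are $CDLP$ and the duals of the affine and piecewise-linear programs, including the reduced program of [16].

**Proposition 2.** *There is a constant $c>0$ such that the following hold for every $\delta\in(0,1/2)$ and every sufficiently large fixed $m$.*

*(i) Under ETH, no algorithm computes $V^{DP}$ within $\tau^{1/2-\delta}$ in time $O(\tau^{c\delta m})$.*

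*(ii) For infinitely many $\tau$ there is an instance such that any relaxation whose bound is at most $V^{DP}+\tau^{1/2-\delta}$ for all fares in $[0,1]$ has size at least $\tau^{c\delta m}$.*

*The instances have time-varying fares and demand, and $O(m^2)$ products that use at most two resources each. Every customer either wants a single product or chooses among three by MNL.*

The notation in this section is independent of §3 and §4.

### 5.1 Encoding discrete choices through variance

In the *prefix problem* we are given $k$ lists, each a sequence of $M$ labels from $\{1,\dots,k'\}$, and nonnegative integer targets $q_1,\dots,q_{k'}$. For each list, each length $0,\dots,M$ is marked good or bad. A selection of one prefix per list is *feasible* if label $i$ occurs exactly $q_i$ times in total. Its *defect* is the number of bad lengths it uses.

**Lemma 6.** *From a prefix problem we can construct, in time polynomial in $\tau$ and $k'$, an RM instance with $3k+k'$ resources and $\tau=(2kM)^{O(1/\delta)}$. There are numbers $V_0$ and $\Delta\ge8\max\{k,\tau^{1/2-\delta}\}$ such that:*

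*(a) each feasible selection of defect $e$ gives a policy with revenue exactly $V_0-e\Delta$;*

*(b) if no feasible selection has defect zero, then $V^{DP}\le V_0-\Delta+k$.*

*The marks affect only the fares and $V_0$. They do not affect the policies in (a).*

Proof. Let $T=\lceil(CkM^2)^{1/\delta}\rceil$ and $H=4MT$. Label $i$ has a resource of capacity $Tq_i$. Each list has a *selector* resource of capacity $MT$, and *left* and *right* resources of capacity $H$. There are three phases, with $\tau=9kMT$ periods in all.

1. Each position of each list has a block of $T$ periods. Its customers surely buy, if it is offered, a product using the list's selector and the resource of that position's label. We set these fares below.
2. Each list has $H$ periods of MNL demand for its selector, left and right resources, sold singly at fare 1. The weights are 4, 1 and 1, and the no-purchase weight is 2.
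3. Each list has $H$ periods of sure demand for the left and right resources together, at fare $1/2$.

*The value of phases 2 and 3.* Suppose a list sells $x$ selector units in phase 1, and put $s=3MT+x$. Generate its phase 2 choices from an independent stream of the four alternatives, drawn in proportion to their weights. Each customer reads the stream until it shows an offered product or no purchase.

Among the first $s$ non-selector symbols, let $N_0,N_1,N_2$ count no-purchase, left and right. Define
$$\phi(x)=E\big[H-N_0+\tfrac12(H-\max\{N_1,N_2\})\big]=\tfrac32H-\tfrac58s-\tfrac14E|N_1-N_2| .$$

Any policy reads some number $s'\ge s$ of non-selector symbols. By Wald's identity, the extra symbols lose $E(s'-s)/2$ through no-purchases. At most $s'-s$ left or right symbols are skipped, and each adds at most $1/2$ in phase 3. So no policy earns more than $\phi(x)$ in these two phases.

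Let $\tilde\phi(x)$ be the revenue from offering everything available. It is computable in polynomial time. This policy has $s'=s$ unless the selector fails to sell out, which has probability at most $e^{-MT/2}$. Hence $\phi-1\le\tilde\phi\le\phi$.

When $s$ grows by one, $E|N_1-N_2|$ grows by $z_s/2$, where $z_s=4^{-s}\binom{2s}s\ge1/(2\sqrt s)$. Since $z_s-z_{s+1}=z_s/(2s+2)$, the second differences of $\phi$ are at least $\chi=(MT)^{-3/2}/512$. Put $\Delta=\lfloor\chi T^2/16\rfloor$. The choice of $T$ gives the stated lower bound on $\Delta$.

*The fares.* For list $l$ let
$$F_l(a)=aT/4-\tilde\phi(aT)-\Delta\,\mathbb 1_{[a\text{ is bad}]}.$$
The fare in block $a$ is $(F_l(a)-F_l(a-1))/T$. It is close to $7/8$, and so lies in $[0,1]$. The second differences of $F_l$ are at most $-\chi T^2+2+2\Delta\le-8\Delta$. Thus the fares fall by at least $8\Delta/T$ from one block to the next.

Set $V_0=T\sum_iq_i/4-\sum_lF_l(0)$. Selling exactly the selected blocks, and then offering everything available, proves (a).

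*The upper bound.* Phase 1 is deterministic, so we may fix its sales. Let list $l$ sell $x_l$ units, let $a_l$ be an integer nearest to $x_l/T$, and put $\epsilon_l=|x_l-a_lT|$. Let $d_l$ be the number of its sales that must move to earlier blocks in order to fill the blocks consecutively. These moves raise revenue by at least $8\Delta d_l/T$.

After the moves, phase 1 revenue is the linear interpolation of $F_l-F_l(0)$ at $x_l/T$. The value $\phi(x_l)$ lies at least $\chi T\epsilon_l/4\ge4\Delta\epsilon_l/T$ below the chord of $\phi$ between adjacent multiples of $T$. The interpolated indicator of a bad length is within $\epsilon_l/T$ of its value at $a_l$. So list $l$ earns at most
$$x_l/4-F_l(0)+1-\Delta\,\mathbb 1_{[a_l\text{ is bad}]}-(3\epsilon_l+8d_l)\Delta/T .$$
Let $y=T\sum_iq_i-\sum_lx_l$ be the unsold label capacity. As $\Delta/T\le1/4$, total revenue is at most
$$V_0+k-\Delta\cdot\text{defect}(a)-\frac\Delta T\Big(y+\sum_l(\epsilon_l+2d_l)\Big).$$
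If the selection $a$ is infeasible, its use of some label resource differs from the capacity by at least $T$. The expression in parentheses is then at least $T$. This proves (b). □

### 5.2 Proof of Proposition 2

We use an intermediate problem. There are $h$ tables of $N$ rows. Each row is good or bad and carries a vector in $\{-N,\dots,N\}^{h'}$. A *solution* takes one row from each table so that the vectors add up to a given nonnegative target.

This is a prefix problem with $2h$ lists, $h+h'$ labels and $M=O(h'N^2)$. Give each table a list, a companion list and a private label.

- Row $a$, with vector $w$, corresponds to a prefix containing each label $i\le h'$ exactly $w_i+2Na$ times and the private label $a$ times. These counts are nondecreasing in $a$, so such a list exists. The prefix inherits the mark of the row.
- For $0\le a'<N$, the companion has a good prefix containing each label $i\le h'$ exactly $2Na'$ times and the private label $a'$ times.
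- All other lengths, including those added as padding, are bad.

Give each private label the target $N$, which forces $a+a'=N$, and add $2N^2h$ to the other targets. A solution with $e$ bad rows gives a feasible selection of defect $e$. Every feasible selection of defect zero arises from a solution with no bad row.

*Part (i).* We follow the splitting argument of Pătraşcu and Williams [22]. By sparsification (Impagliazzo, Paturi, and Zane [14]) and the standard linear reduction, ETH implies that 1-in-3 SAT with $u$ variables and $O(u)$ clauses cannot be solved in time $O(2^{c_0u})$, for some $c_0>0$.

Divide the variables into $h$ groups, and likewise the clauses. The rows of a table are the assignments to one group of variables. Coordinate $i$ of a row records, as digits in base 4, how many literals it makes true in each clause of group $i$. The target has every digit equal to 1. After padding with bad rows, $N=2^{O(u/h)}$.

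Lemma 6 gives $m=O(h)$ and $\tau=2^{O(u/(\delta h))}$. An estimate within $\tau^{1/2-\delta}$ distinguishes $V^{DP}\ge V_0$ from $V^{DP}\le V_0-7\Delta/8$, and so decides the formula. For small $c$ and large $h$, the reduction and an $O(\tau^{c\delta m})$ algorithm together take time $O(2^{c_0u})$. This is a contradiction.

*Part (ii).* We use two known results.

Grigoriev [10] and Schoenebeck [23] show that for large $u$ there is an unsatisfiable system of $O(u)$ parity equations, each on three of $u$ variables, that sum-of-squares proofs of degree $\Omega(u)$ cannot refute. Let $\psi$ be the number of violated equations minus $1/2$. Then $\psi$ is positive on $\{0,1\}^u$, and its sum-of-squares degree is $d+2$ with $d=\Omega(u)$.

Lee, Raghavendra, and Steurer [17, Theorem 1.8] consider the matrix with entries $\psi(z_I)$, indexed by $u$-subsets $I\subset\{1,\dots,N\}$ and by $z\in\{0,1\}^N$. They show that its positive semidefinite rank is at least $C_\psi(N/\log N)^{d/4}$ for $N\ge2u$, where $C_\psi>0$ depends only on $\psi$.

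Make one table for each equation. Its $N^3$ rows assign an index in $\{1,\dots,N\}$ to each of its three variables. Use $O(u)$ coordinates with target zero to require that all occurrences of a variable get the same index. Given $z$, mark a row bad if the bits of $z$ at its indices violate the equation.

Lemma 6 gives one network with $m=O(u)$ and $\tau=N^{O(1/\delta)}$, and a fare vector $f^z$ for each $z$. Every solution has a bad row, because the system is unsatisfiable. By (b), a relaxation with the stated accuracy satisfies
$$f^z\cdot y\le V_0^z-\Delta/2\qquad\text{for all }y\in\mathcal Y .$$
Each subset $I$ defines a solution. By (a), it gives a point of $\mathcal Y$ that does not depend on $z$ and has slack $\Delta\psi(z_I)$ in this inequality.

The slack matrix of points and valid inequalities of a relaxation of size $R$ has positive semidefinite rank at most $R+1$. This is the factorization argument of Gouveia, Parrilo, and Thomas [9]: restrict the cone to the smallest face containing the feasible matrices, and apply conic duality to each inequality. Hence
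$$R+1\ge C_\psi(N/\log N)^{d/4}=\tau^{\Omega(\delta m)}$$
for large $N$. In both parts, adding unused resources covers the intermediate values of $m$. □

## 6 Conclusions

For substitutable choice with an assortment oracle, the dynamic program can be approximated within $\varepsilon(1+\Gamma+\sqrt D)$ in time whose exponent does not depend on the number of resources. When $D=0$, this removes all but an $\varepsilon$ fraction of the $CDLP$ gap, up to $\varepsilon$ times one fare. With time-varying fares and demand, error $\tau^{1/2-\delta}$ requires an exponent proportional to $m$. This holds for fare-independent linear and semidefinite relaxations and, under ETH, for all deterministic algorithms.

Two questions remain open. We do not know whether the term $\sqrt D$ can be removed, and the best exponent of $1/\varepsilon$ lies, under ETH, somewhere between order $m$ and order $m^2$.

## Appendix

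### Proof of Lemma 1

Let $X$ be the final state of a policy in the cost problem. Since $EX=r-E\sum_t\rho_t(S_t)$,
$$E\Big[\sum_tR_t(S_t)-\sum_i(-X_i)^+\Big]=V^{CDLP}-E\Big[\sum_tc_t(S_t)+g(X)\Big]. \tag{15}$$
An optimal feasible policy therefore has cost $\Gamma$.

For the converse we use sub-assortment sampling, as in Feng, Niazadeh, and Saberi [6]. Any vector $0\le q\le P_t(S)$ is the sales vector of a random subset of its support $S'$. To see this, offer $S'$ with probability $\lambda=\min_{j\in S'}q_j/P_{j,t}(S')$, which is at most 1 by (1). If $\lambda<1$, the remainder $(q-\lambda P_t(S'))/(1-\lambda)$ is at most $P_t(S')$ and has smaller support, so we can recurse.

Now simulate a policy of the cost problem. When it offers $S$, sell each available $j\in S$ with probability exactly $P_{j,t}(S)$. If nothing sells, draw the simulated outcome from the unavailable products and no purchase, in proportion to their probabilities.

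Simulated capacities never exceed real ones. Each simulated sale that we miss therefore raises $\sum_i(-X_i)^+$ by at least one, and it loses a fare of at most one. So real revenue is at least the left side of (15). This proves the first two claims.

Finally, offer sets independently according to an optimal primal solution of $CDLP$. By complementary slackness, the running cost and $g(EX)$ are zero. Hence $\Gamma\le\sum_iE|X_i-EX_i|\le m\sqrt\tau$. □

### Proof of Lemma 2

We first perturb the problem. Mark a period for resource $i$ if it is lively for $i$, or is one of the last $D$ periods that are not. By (2), at least $ps$ of the last $s$ periods are marked for $i$.

Let $q=p\sigma^2/(200m^2)$. In a period marked for $i$ in which the offered set is not lively for $i$, add $e^i$ or $-e^i$ to the state, each with probability $q$. At most one addition is made per period, independently of the sale. Call the resulting value function $J'$.

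Consider a policy with expected running cost $\bar c$. For each $i$, additions are possible in at most $D+\bar c/p$ periods in expectation. The additions form a martingale, so their sum has expected $\ell_1$ norm at most
$$m\sqrt{2q(D+\bar c/p)}\le\tfrac\sigma{10}\big(1+\sqrt D+\bar c\big).$$
An optimal policy of either problem can be run in the other, by ignoring or simulating the additions. Hence $J_t$ and $J_t'$ are everywhere within a factor $1+\sigma/10$ of each other.

Let $e=\pm e^i$. In the perturbed problem, the increment law $\mu$ of any set in a period marked for $i$ has two values $z$ and $z+e$, each of probability at least $\bar q=q/(n̄+1)$. We use a one-sided variant of the Mineka coupling (see Lindvall [19]). We may assume $x\ne x'$. Then $s\ge(W/\sigma)^{2C}$, and so $\lambda=W/(ps)\le\bar q$.

Start the real process at $x+e$ and a virtual process at $x$. Offer the sets that are optimal for the virtual state, and copy each real increment to the virtual process, with one exception. If the processes have not merged, the period is marked and the real increment is $z$, then with probability $\lambda/\mu(z)$ record $z+e$ instead. This merges the processes. They fail to merge with probability at most $(1-\lambda)^{ps}\le e^{-W}$, and otherwise have the same cost.

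Given the virtual history alone, the next virtual increment in a marked period has law $\mu+\lambda'(\delta_{z+e}-\delta_z)$ for some $\lambda'\in[0,\lambda]$. The likelihood ratio of the virtual path, relative to its law in the definition of $J'$, is thus $\prod_t(1+\upsilon_t)$. Here $|\upsilon_t|\le\lambda/\bar q$, and under the coupling $\upsilon_t$ has conditional mean at most $2\lambda^2/\bar q$.

By Azuma's inequality, $\sum_t\upsilon_t\le(W/\sigma)^{C'}/\sqrt s$ except with probability $e^{-W}$, for an absolute constant $C'$. Therefore
$$J_t'(x+e)\le\exp\big((W/\sigma)^{C'}/\sqrt s\big)\,J'_t(x)+2Be^{-W}.$$
The last term is at most $J'_t(x)/\sqrt s$. We chain this inequality over at most $m|x-x'|$ unit steps. For $C$ large enough, $J_t'(x')\le(1+\sigma/10)J_t'(x)$. The lemma follows because $(1+\sigma/10)^3\le1+\sigma$. □

### Proof of Lemma 3

The inequality plays the role that convexity plays in the point-based interpolation bounds of Hauskrecht [13].

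First let $k=K+1$. Form $x'$ from $x$ by multiplying by $1-w$ those coordinates with $|x_i|\ge1/w_0$. These coordinates cannot change sign in $s_0$ periods, and moving them towards zero does not increase $g$. Hence $U_{K+1}(x')\le U_{K+1}(x)$.

Let $y'$ be $wy$ rounded towards zero, so that $g(y')\le wg(y)$. As $g$ is subadditive, $U_{K+1}(x'+y')\le U_{K+1}(x')+wg(y)$.

The integer parts of $x'+y'$ and $(1-w)x+wy+e$ differ by at most $3+4\omega\sqrt{\theta s_0}\le(\eta/4W)^C\sqrt{s_0}$. Lemma 2 with $\sigma=\eta/4$ gives
$$U_{K+1}\big((1-w)x+wy+e\big)\le(1+\eta/4)\big[U_{K+1}(x)+w\,(G_{K+1}(y)+2ms_0)\big]. \tag{16}$$
This proves the claim for $k=K+1$, because $2ms_0w_0\le\eta/8$ and $U_{K+1}\ge1$.

Now let $k\le K$. Take deterministic plans $h^y$ attaining $G_k(y)$, and run the optimal Gaussian policy on a virtual state starting at $x$. When that policy asks for $h$, use the plan $h'=(1-w)h+wh^y$. If the real noise is $\xi'$, give the virtual state the noise $\xi=(\xi'+e)/(1-w)$ in the first stage and $\xi=\xi'/(1-w)$ afterwards. After every stage, the real state is $1-w$ times the virtual state plus $w$ times the deterministic state. By (16), on every path,
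$$\text{real cost}\le(1+\eta/4)\big[\text{virtual cost}+w\,(G_k(y)+2ms_0)\big].$$

In a stage with parameter $\ell$, the virtual noise is conditionally normal. Its mean has norm at most $8\omega\sqrt\ell$, and its covariance is within $W^Cw\ell$ of $\Sigma(h)$. By (3), on the set $|\xi|\le W^3\sqrt\ell$ the ratio of its density to that of $N(0,\Sigma(h))$ is at most $\exp((W/\theta)^C(\omega+w))$.

Leaving this set in some stage is negligible, and the product of the ratios over $K$ stages is at most $1+\eta/8$. The expected virtual cost is therefore at most $(1+\eta/4)U_k(x)$. Substituting this into the pathwise bound proves the lemma. □
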